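# When Does a Lagrangian Method with Fixed Parameters Exist for Linearly Constrained Nonconvex Composite Optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a convex term $h$ and a matrix $A$, we determine whether the problems $\min\{f(x)+h(x):Ax=b\}$ with smooth nonconvex $f$ can be solved by primal-dual methods whose parameters stay fixed. We allow one variable that does not enter the linear constraints. The answer is positive exactly when the constrained proximal map of $h$ is locally Lipschitz in $b$. In that case a single-loop method has bounded multipliers and complexity $\mathcal O(1/\epsilon^2)$. Otherwise there is one objective $f$ that defeats every fixed-parameter method, however it is tuned: for some right-hand side, all runs from an open set of initial states remain infeasible by a fixed margin. The methods may use any finite memory, smooth nonlinear updates, and exact subproblem solves. Among norms, only the polyhedral ones admit such methods for every $A$. We also obtain a single strictly feasible problem in five variables on which all of these methods fail.

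## 1. Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n}\ f(x)+h(x)\quad\text{s.t.}\quad Ax=b,\tag{1}$$
where $f$ has a Lipschitz gradient and may be nonconvex, $h$ is closed and convex, and $A\in\mathbb R^{m\times n}$.

A main attraction of the augmented Lagrangian (AL) method of Hestenes [7] and Powell [16] is that its penalty need not tend to infinity. For convex $f$, the penalty and step sizes can be chosen once, without reference to $h$. Kim [8] pursued the same goal for nonconvex $f$ and every $h$ with compact domain. The aim was a single loop with a fixed penalty, bounded multipliers, complexity $\mathcal O(1/\epsilon^2)$, and convergence of the whole sequence.

The algorithm of [8] does not achieve this (Example 3). We ask whether a different design could, and we answer the question for each pair $(h,A)$.

### 1.1. Related Work

Known guarantees for fixed parameters rest on additional structure. Li and Pong [11] and Boţ and Nguyen [2] use surjectivity. Zhang and Luo [21, 22] obtain complexity $\mathcal O(1/\epsilon^2)$ over polyhedra through a dual error bound, and Zhang, Pu and Luo [23] treat smooth convex inequalities under a constant rank condition. Recently, Lin et al. [13] proved this rate for fixed-penalty ADMM under a subtransversality condition at the KKT points of the given instance. They also showed that a Hölder version of their condition does not suffice for ADMM.

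Without such structure, known methods let some parameter depend on the accuracy. Kong, Melo and Monteiro [9] reach $\widetilde{\mathcal O}(\epsilon^{-5/2})$ under Slater's condition. Li et al. [12] reach $\mathcal O(\epsilon^{-5/2})$ with a single loop for a related composite model, and give nonconvergent instances for one family of linearized AL methods. The counterexamples in [12, 13] concern particular algorithms. The oracle lower bounds of Liu, Lin and Xu [14], and of Pan, Zheng and Li [15] for minimax problems, concern worst cases over classes of functions. Neither kind of result decides what is possible for a given $h$.

We use several earlier ideas. Our potential function adapts that of Zhang and Luo, and the positive half of our characterization is essentially their argument. Describing methods through their fixed points follows Ryu [18]. Robust cycles, obtained by prescribing the objective near finitely many points, appear for the heavy-ball method in Lessard, Recht and Packard [10] and Goujaud, Taylor and Dieuleveut [6]. The quantity $\sigma(P)$ below is the norm of a scaled pseudoinverse (Stewart [19]).

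### 1.2. Contributions

- We give a necessary and sufficient condition on $(h,A)$ for fixed-parameter methods to exist (Theorem 4). Either one simple algorithm has all the properties listed above, or no method of the class can guarantee even approximate feasibility. Thus a dual error bound is necessary for the whole class.
- The objective in our negative result does not depend on the method (Theorem 3). This excludes guarantees of the form "for all sufficiently large penalties", even when the threshold depends on $f$. The failure occurs on an open set of initial states.
- We classify norm regularizers (Theorem 5). Polyhedral norms admit fixed-parameter methods for every $A$. Every other norm, including the Euclidean, group and nuclear norms, fails with a single linear constraint.

### 1.3. Outline of the paper

Section 2 fixes notation and assumptions. Section 3 defines the class of methods and presents one member of it. Section 4 proves the characterization, and Section 5 gives examples.

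## 2. Preliminaries

Norms are Euclidean or spectral, and $e$ is the last coordinate vector of $\mathbb R^n$. We write $\mathcal I_X$ for the indicator of a set $X$ and $g^*$ for the conjugate of $g$. Fix $L>0$. Let $\mathcal F_L$ be the set of functions on $\mathbb R^n$ with $L$-Lipschitz gradient, and $\mathcal H$ the set of proper closed convex functions with compact domain.

**Definition 1 (KKT triple).** For $s\in\partial h(x)$ and $\lambda\in\mathbb R^m$, put
$$\operatorname{res}(x,s,\lambda)=\|(\nabla f(x)+s+A^\top\lambda,\ Ax-b)\|.$$
The triple is $\epsilon$-KKT if its residual is at most $\epsilon$, and KKT if its residual is zero.

**Assumption 1 (Data).** $f\in\mathcal F_L$ and $h\in\mathcal H$.

**Assumption 2 (Right-hand sides).** The vector $b$ ranges over a nonempty open set $B\subseteq A(\operatorname{dom}h)$. In particular, $A$ has full row rank.

**Assumption 3 (One free variable).** $Ae=0$, and $h(x',t)=h_0(x')+\mathcal I_{[-1,1]}(t)$ for $(x',t)\in\mathbb R^{n-1}\times\mathbb R$.

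Assumption 3 is used only for the negative results. It provides a direction in which $f$ can make the problem nonconvex, however curved $h_0$ is. Any pair $(h_0,A_0)$ can be padded with such a variable without affecting the Lipschitz continuity of the following map.

**Definition 2 (Constrained proximal map).** For $z\in\mathbb R^n$ and $b\in B$,
$$J(z,b)=\operatorname{argmin}\{h(x)+\tfrac12\|x-z\|^2:\ Ax=b\}.\tag{2}$$

The map $\operatorname{prox}_h$ is the nonexpansive gradient of a convex function. Wherever it is differentiable, its Jacobian $P$ is therefore symmetric with $0\preceq P\preceq I$.

**Definition 3 (Degenerating sequence).** A point $v$ is *regular* if $\operatorname{prox}_h$ is differentiable at $v$ and its Jacobian satisfies $APA^\top\succ0$. We then set
$$\sigma(P)=\|PA^\top(APA^\top)^{-1}\|.$$
A *degenerating sequence* is a bounded sequence of regular points $v_j$ such that $\sigma(P_j)\to\infty$ and the vectors $b_j=A\operatorname{prox}_h(v_j)$ lie in a compact subset of $B$.

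## 3. Fixed-Parameter Methods

### 3.1. The Class of Methods

Fix $A$ and $L$. A method stores a state $w\in\mathbb R^d$ and makes $p$ oracle calls per iteration, where $d$ and $p$ are arbitrary. Call $i$ sends
$$y_i=\Phi_i(w,o_1,\dots,o_{i-1},b).$$
According to its fixed type, it receives either $o_i=\nabla f(y_i)$ or
$$o_i=\operatorname{argmin}_x\{\alpha_if(x)+\alpha_i'h(x)+\tfrac12\langle x,M_ix\rangle-\langle y_i,x\rangle\},\tag{3}$$
where $\alpha_i,\alpha_i'\in\{0,1\}$ and $M_i\succ\alpha_iLI$. Calls of type (3) include proximal steps and exact proximal AL subproblems. The *probe point* of a call is $y_i$ in the first case and $o_i$ in the second.

The method then moves to $\mathcal T(w)=\Phi(w,o_1,\dots,o_p,b)$. It reports a triple $(x,s,\lambda)=\Psi(w,o_1,\dots,o_p,b)$ with $s\in\partial h(x)$. The maps $\Phi_i,\Phi,\Psi$ are arbitrary $C^1$ maps.

**Definition 4 (Fixed-parameter method).** Such an iteration is a *fixed-parameter method* if there are a $C^1$ map $\Lambda$ and a constant $K$ with the following properties. They are required for every $(f,h,b)\in\mathcal F_L\times\mathcal H\times\mathbb R^m$ and every KKT triple $(x^*,s^*,\lambda^*)$, with $w^*=\Lambda(x^*,s^*,\lambda^*)$.

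- **(M1) Solutions are fixed points.** We have $\mathcal T(w^*)=w^*$, and the report at $w^*$ is $(x^*,s^*,\lambda^*)$. At $w^*$, gradient calls have $y_i=x^*$, and calls (3) have $y_i=M_ix^*+\alpha_i\nabla f(x^*)+\alpha_i's^*$.
- **(M2) Short steps certify accuracy.** For $w$ near $w^*$, the report satisfies
$$\operatorname{res}(x,s,\lambda)+\|w-\Lambda(x,s,\lambda)\|\le K\|\mathcal T(w)-w\|.$$
- **(M3) The method is stable on convex problems.** If $f$ is convex, then for each $k$ and all $w_0$ near $w^*$, the iterates $w_{i+1}=\mathcal T(w_i)$ satisfy
$$\|w_k-w^*\|^2+\sum_{i<k}\|w_{i+1}-w_i\|^2\le K^2\|w_0-w^*\|^2.$$

The class contains the proximal method of multipliers [17] and the methods of Condat [3], Vũ [20], and Davis and Yin [4], with sufficiently small steps. For these, (M1) and (M2) follow from the optimality conditions of the steps. Property (M3) holds because, for convex $f$, the map $\mathcal T$ is averaged in a fixed inner product.

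A method may be selected with full knowledge of $f$ and $h$. Definition 4 only asks that the selected method also behave correctly near solutions of other problems.

**Definition 5 (Trap).** A *trap* for a method on $(f,h,b)$ is a nonempty open set $U$ of states with $\mathcal T(U)\subseteq U$, on which the reported violation $\|Ax-b\|$ has a positive lower bound.

### 3.2. Algorithm

Our positive results use a linearized AL method with a relaxed primal step, in the spirit of [21].

> **Algorithm 1.**
> **Input:** $\rho=L/\|A\|^2$, $\eta=1/(4L)$, $\beta\in(0,1]$.
> **Initialization:** $(z_0,\mu_0)\in\mathbb R^n\times\mathbb R^m$.
> **For** $k=0,1,2,\dots$
> $$\begin{aligned}\lambda_k&=\mu_k+\rho(Az_k-b),\\ x_k&=\operatorname{prox}_{\eta h}\big(z_k-\eta(\nabla f(z_k)+A^\top\lambda_k)\big),\\ z_{k+1}&=z_k+\beta(x_k-z_k),\\ \mu_{k+1}&=\mu_k+\rho(Ax_k-b).\end{aligned}$$

The state is $(z_k,\mu_k)$. The report is $(x_k,s_k,\lambda_k)$, where $s_k=4L(z_k-x_k)-\nabla f(z_k)-A^\top\lambda_k$. With $d_k=\|x_k-z_k\|$ and $r_k=\|Ax_k-b\|$, we have
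$$\operatorname{res}(x_k,s_k,\lambda_k)^2\le25L^2d_k^2+r_k^2.\tag{4}$$

**Lemma 1.** *Algorithm 1 is a fixed-parameter method.*

*Proof.* Take $\Lambda(x,s,\lambda)=(x,\lambda)$. Then (M1) is immediate, and (M2) follows from (4) and the updates.

Let $f$ be convex. Cocoercivity gives $\langle\nabla f(z_k)-\nabla f(x^*),x_k-x^*\rangle\ge-\frac L4d_k^2$. Combining this with $\langle s_k-s^*,x_k-x^*\rangle\ge0$ yields
$$\begin{aligned}4L\langle x_k-z_k,x_k-x^*\rangle+\langle\mu_k-\lambda^*,Ax_k-b\rangle&\le\tfrac L4d_k^2-\rho\langle Az_k-b,Ax_k-b\rangle\\&\le\tfrac{3L}4d_k^2-\tfrac\rho2r_k^2-\tfrac\rho2\|Az_k-b\|^2.\end{aligned}$$
Hence $\mathcal E_k=\frac{4L}\beta\|z_k-x^*\|^2+\frac1\rho\|\mu_k-\lambda^*\|^2$ satisfies
$$\mathcal E_{k+1}-\mathcal E_k\le-2Ld_k^2-\rho\|Az_k-b\|^2\le-Ld_k^2-\tfrac\rho2r_k^2.$$
Summation gives (M3). $\square$

### 3.3. How Rotation Arises

A small example shows the mechanism. Let $h=\mathcal I_{[-1,1]^4}$, $A=(1,-1,\delta,0)$ with $\delta>0$, and $b=0$. Take $f(x)=-x^{(1)}-x^{(2)}-\frac\gamma2(x^{(3)})^2$.

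For $z=(1,1,t,0)$ with $t$ and $\mu$ small, Algorithm 1 multiplies $(t,\mu)$ by
$$\begin{pmatrix}1+\beta\eta\gamma-\beta\nu&-\beta\eta\delta\\ \rho\delta(1+\eta\gamma-\nu)&1-\nu\end{pmatrix},\qquad\nu=\eta\rho\delta^2.$$
If $\gamma=\rho\delta^2/\beta$, the determinant is $1$ and the trace is $2-\beta\nu$, so the iterates rotate forever. This $f$ lies in $\mathcal F_L$ whenever $\beta\ge\delta^2/\|A\|^2$.

On this face of the cube, $P=\operatorname{diag}(0,0,1,1)$ and $\sigma(P)=1/\delta$. When $\sigma(P)$ is large, a small force must be balanced by a large change of multiplier, and the multiplier lags behind. We will show that every fixed-parameter method has such a lag.

## 4. Convergence Analysis

### 4.1. Key Properties of the Map $J$ and of Algorithm 1

**Lemma 2.** *Under Assumptions 1 and 2, if there is no degenerating sequence, then $J$ is locally Lipschitz on $\mathbb R^n\times B$.*

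*Proof.* The map $J(\cdot,b)$ is a proximal map, so it is nonexpansive. Take open balls $U\subset\mathbb R^n$ and $B'$ with $\overline{B'}\subset B$.

The optimal value in (2) is convex in $b$. It is bounded on compact subsets of $B$, uniformly for $z\in U$. Its negated subgradients are the multipliers, that is, the solutions of $A\operatorname{prox}_h(z-A^\top\lambda)=b$, and for these $J(z,b)=\operatorname{prox}_h(z-A^\top\lambda)$. Thus the multiplier sets are nonempty, convex, and uniformly bounded on $U\times B'$. By hypothesis, $\sigma(P)\le\bar\sigma<\infty$ at all regular points $z-A^\top\lambda$ arising in this way.

Firm nonexpansiveness of $\operatorname{prox}_h$ gives
$$\|J(z,b')-J(z,b)\|^2\le-\langle\lambda'-\lambda,b'-b\rangle,$$
so $J$ is continuous. Along a segment $b+t\Delta$, the function $a(t)=-\langle\lambda(t),\Delta\rangle$ is bounded and nondecreasing. By Cauchy–Schwarz, the increments of $J$ over disjoint intervals of total length $l$ have total norm at most $(l\operatorname{osc}a)^{1/2}$. So $J(z,\cdot)$ is absolutely continuous on segments.

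Now consider the Lipschitz map $(z,\lambda)\mapsto(z,A\operatorname{prox}_h(z-A^\top\lambda))$. Its Jacobian determinant is $\pm\det(APA^\top)$. By Rademacher's theorem and the area formula [5], the pairs for which $z-A^\top\lambda$ is not regular have an image of measure zero. Hence, for almost every $(z,b)\in U\times B'$, every multiplier gives a regular point.

At such a pair the multiplier is isolated, and therefore unique. It follows that $\lambda'\to\lambda$ as $b'\to b$, and
$$b'-b=-APA^\top(\lambda'-\lambda)+o(\|\lambda'-\lambda\|).$$
Thus $\partial_bJ=PA^\top(APA^\top)^{-1}$, which has norm at most $\bar\sigma$. By Fubini's theorem we may integrate this bound along almost every translate of any segment in the $b$ variable. By continuity, $J$ is $\bar\sigma$-Lipschitz in $b$ on $U\times B'$. $\square$

To analyze Algorithm 1, put
$$\varphi(z)=2L\|z\|^2-f(z)-\tfrac\rho2\|Az-b\|^2,\qquad G=h+2L\|\cdot\|^2,\qquad G_b=G+\mathcal I_{\{Ax=b\}}.$$
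The function $\varphi$ is $2L$-strongly convex with $5L$-Lipschitz gradient. Define
$$V(q,\mu)=\varphi^*(q)-2G_b^*(q)+G^*(q-A^\top\mu)+\langle\mu,b\rangle,$$
and let $q_k=\nabla\varphi(z_k)$ and $V_k=V(q_k,\mu_k)$. Let $F^*$ be the optimal value of (1).

**Lemma 3 (Descent).** *Suppose Assumptions 1 and 2 hold and $J$ is locally Lipschitz on $\mathbb R^n\times B$. For each compact $B_0\subset B$ there is $\bar\beta>0$ such that, if $\beta\le\bar\beta$, $b\in B_0$ and $\operatorname{dist}(z_k,\operatorname{dom}h)\le1$, then*
$$F^*\le V_{k+1}\le V_k-\tfrac{L\beta}2d_k^2-\tfrac\rho2r_k^2.$$

*Proof.* We omit the index $k$. Note that $x=\nabla G^*(q-A^\top\mu)$, and let $\hat x=\nabla G_b^*(q)$. We first prove the dual error bound
$$\|x-\hat x\|\le\hat\sigma r\tag{5}$$
with $\hat\sigma$ independent of $k$, $\beta$ and $b\in B_0$.

Set $y=x+q-4Lx$, which lies in a fixed bounded set. The optimality conditions give $x=J(y,Ax)$ and $\hat x=J(\hat x+q-4L\hat x,b)$. Let $x'=J(y,b)$. Then $\|x-x'\|\le Cr$. For small $r$ this follows from the Lipschitz property, and otherwise from the boundedness of $\operatorname{dom}h$.

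Firm nonexpansiveness of $J(\cdot,b)$ gives $\|x'-\hat x\|^2\le(1-4L)\langle x-\hat x,x'-\hat x\rangle$. This rearranges to
$$4L\|x-\hat x\|^2+\|x-x'\|^2\le(1+4L)\langle x-\hat x,x-x'\rangle,$$
so (5) holds with $\hat\sigma=(1+\eta)C$.

Next, $\nabla_qV=z-x+2(x-\hat x)$ and $\nabla_\mu V=b-Ax$. The increment $\Delta q=q_{k+1}-q_k$ satisfies $\langle x-z,\Delta q\rangle\ge2L\beta d^2$ and $\|\Delta q\|\le5L\beta d$. The function $-G_b^*$ is concave, while $\nabla\varphi^*$ and $\nabla G^*$ have Lipschitz constants $1/(2L)$ and $1/(4L)$. Therefore
$$\begin{aligned}V_{k+1}-V_k&\le-2L\beta d^2+10L\beta\hat\sigma dr-\rho r^2+\tfrac1{2L}\|\Delta q\|^2+\tfrac\rho4r^2\\&\le-\big(L\beta-\tfrac{25}2L\beta^2\big)d^2-\big(\tfrac34\rho-25L\beta\hat\sigma^2\big)r^2.\end{aligned}$$
It suffices to take $\bar\beta=\min\{1/25,\ 1/(100\|A\|^2\hat\sigma^2)\}$.

Finally, weak duality and the Fenchel–Young inequality give, at any $(q,\mu)$,
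$$V(q,\mu)\ge\varphi^*(q)-G_b^*(q)\ge f(\hat x)+h(\hat x)\ge F^*.\qquad\square$$

### 4.2. Key Properties of an Arbitrary Method

Throughout this subsection we fix a method and a number $D$, and assume that $A$ has full row rank with $Ae=0$. We linearize the method, show that the linearization rotates when $\sigma(P)$ is large, and relate it to the original iteration.

Consider the compact set of parameters $(\bar x,\bar s,Q,P)$, where $Q$ and $P$ are symmetric and
$$\|\bar x\|+\|\bar s\|\le D,\qquad\|Q\|\le L,\qquad0\preceq P\preceq I.$$
For $r=(r_1,r_2)$ near zero, the *model problem* has
$$f(x)=-\langle\bar s+r_1,x\rangle+\tfrac12\langle x-\bar x,Q(x-\bar x)\rangle,\qquad b=A\bar x+r_2.$$
Its convex term is $\langle\bar s,x\rangle+\frac12\langle x-\bar x,(P^\dagger-I)(x-\bar x)\rangle$, restricted to $x-\bar x\in\operatorname{range}P$ and $\|x-\bar x\|\le1$. Near $(\bar x,\bar s)$, the graph of its subdifferential consists of the pairs $(\bar x+Pv,\ \bar s+(I-P)v)$.

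For $u=(v,\lambda)$, define
$$Hu=(QPv+(I-P)v+A^\top\lambda,\ APv),\qquad u^\flat=(Pv,\lambda),\qquad\mathcal N=\ker H.$$
At $r=0$, the residual vector of the triple described by $u$ is $Hu$. Direct expansion shows that
$$\langle u^\flat,Hu'\rangle=\langle Hu,u'^\flat\rangle.\tag{6}$$
For $u\in\mathcal N$ and $x=Pv$, we have
$$v=x-Qx-A^\top\lambda,\qquad\langle x,Qx\rangle=-\langle Pv,(I-P)v\rangle\le0.\tag{7}$$
In particular, $\|u\|\le C\|u^\flat\|$ on $\mathcal N$.

We call $u\in\mathcal N$ *dual* if $Pv=0$. In that case $v=-A^\top\lambda$ and $APA^\top\lambda=0$. By (7), every element of $\mathcal N$ is dual when $Q\succ0$.

Let $w^*=\Lambda(\bar x,\bar s,0)$, and let $E$ be the derivative of $\Lambda$ with respect to $u$. To first order in $(\xi,r)$, the method maps $w^*+\xi$ to $w^*+T\xi+Rr$ and reports $u=O\xi+Sr$.

By (M1), the oracle inputs and answers at $w^*$ for $r=0$ depend only on $(\bar x,\bar s)$. The derivative of a call (3) is
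$$P[(M_i+\alpha_iQ)P+I-P]^{-1},$$
with $I$ in place of $P$ if $\alpha_i'=0$. The inverse exists because $M_i+\alpha_iQ\succ0$. Hence $E,T,R,O,S$ are continuous in all parameters and smooth in $(Q,P)$.

For small $u$, the triple described by $u$ is KKT for the model with $r=Hu$. Differentiating (M1)–(M3) therefore gives
$$(I-T)E=RH,\qquad OE=I-SH,\tag{8}$$
$$\|HO\xi\|+\|\xi-EO\xi\|\le K\|(I-T)\xi\|,\tag{9}$$
$$\|T^k\xi\|^2+\sum_{i<k}\|T^{i+1}\xi-T^i\xi\|^2\le K^2\|\xi\|^2\quad\text{if }Q\succeq0.\tag{10}$$

**Lemma 4.** *The map $E$ is a bijection from $\mathcal N$ onto $\ker(I-T)$. For each $u\in\mathcal N$ there is a unique $\ell(u)\in\ker(I-T^\top)$ with $R^\top\ell(u)=u^\flat$, and $\ell$ is a bijection onto $\ker(I-T^\top)$. The bilinear form*
$$\mathfrak m(u',u)=\langle\ell(u'),Eu\rangle,\qquad u,u'\in\mathcal N,$$
*is jointly continuous in $u$, $u'$ and the parameters.*

*Proof.* The first claim follows from (8) and (9).

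If $H$ is invertible, then so is $I-T$. By (8) and (9), the matrix $Z=HO(I-T)^{-1}$ satisfies
$$\|Z\|\le K,\qquad Z(I-T)=HO,\qquad ZR=I-HS.$$
Parameters with invertible $H$ are dense. Indeed, for $P\succ0$, the determinant of $H$ is a polynomial in $Q$ that does not vanish at $Q\succ0$. Taking limits, we obtain a matrix $Z$ with these three properties at every parameter.

For $u\in\mathcal N$, (6) gives $H^\top u^\flat=0$. Thus $\ell(u)=Z^\top u^\flat$ has the required properties, and $\|\ell(u)\|\le K\|u\|$. The map $\ell$ is injective because $u\mapsto u^\flat$ is injective on $\mathcal N$. It is onto by a dimension count. Hence $R^\top$ is injective on $\ker(I-T^\top)$, which gives uniqueness. Uniqueness and the bound on $\ell$ give continuity. $\square$

The form $\mathfrak m$ acts as an inverse step size. Stability on convex problems forces it to have opposite signs in primal and dual directions. Write $u_0=(e,0)$.

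**Lemma 5 (Signs).** *There is $c>0$ such that the following hold whenever $Q\succeq0$ and $\|Q\|<L$.*

*(a) If $Q\succ0$, then $\mathfrak m(u,u)\le-c\|u\|^2$ for all $u\in\mathcal N$.*

*(b) If $Pe=e$ and $\mathcal N=\operatorname{span}\{u_0\}$, then $\mathfrak m(u_0,u_0)\ge c$.*

*Proof.* Fix a nonzero $u\in\mathcal N$ and put $a(\cdot)=\mathfrak m(\cdot,u)$. Let $\varsigma=-1$ in case (a) and $\varsigma=1$ in case (b). We choose a perturbation of $(Q,P)$, indexed by small $t\ge0$, whose derivative at $t=0$ satisfies
$$\langle u''^\flat,\dot Hu'\rangle=\varsigma\,a(u'')a(u')\qquad(u',u''\in\mathcal N).\tag{11}$$

In case (b), take $Q+t\,a(u_0)^2ee^\top$. In case (a), the map $u'\mapsto v'$ embeds $\mathcal N$ in $\ker P$, so $a(u')=\langle g,v'\rangle$ for some $g\in\ker P$. Take $P+tgg^\top$. The left side of (11) is then $\langle A^\top\lambda'',g\rangle\langle g,v'\rangle=-a(u'')a(u')$. In both cases the parameters stay admissible and $Q$ stays positive semidefinite, so (10) holds for the perturbed matrices $T_t$.

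Since $\|T^k\|\le K$, the projector $\Pi$ onto $\ker(I-T)$ along $\operatorname{range}(I-T)$ exists and has norm at most $K$. Differentiate the first identity in (8), apply it to $u'$, and pair with $\ell(u'')$. By (11),
$$-\langle\ell(u''),\dot TEu'\rangle=\varsigma\,a(u')\langle\ell(u''),Eu\rangle.$$
The vectors $\ell(u'')$ exhaust $\ker(I-T^\top)$, so
$$\Pi\dot TEu'=-\varsigma\,a(u')Eu.\tag{12}$$

Let $\xi\in\ker(I-T)$ and $\gamma>0$. Choose $\xi_1$ with $(I-T)\xi_1=(I-\Pi)\dot T\xi$. Then
$$((1+t\gamma)I-T_t)(\xi+t\xi_1)=t(\gamma\xi-\Pi\dot T\xi)+o(t).$$
By the Neumann series, the inverse of $(1+t\gamma)I-T_t$ has norm at most $K/(t\gamma)$. Letting $t\downarrow0$ gives
$$\gamma\|\xi\|\le K\|\gamma\xi-\Pi\dot T\xi\|.\tag{13}$$

For $\xi=Eu$, this shows that $\gamma+\varsigma a(u)\ne0$ for all $\gamma>0$. Hence $\varsigma a(u)\ge0$. Next take
$$\xi=Eu'-\frac{\varsigma a(u')}{\gamma+\varsigma a(u)}Eu.$$
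By (12), $\gamma\xi-\Pi\dot T\xi=\gamma Eu'$, so (13) gives $\|\xi\|\le K\|Eu'\|$. Letting $\gamma\downarrow0$, we obtain
$$|a(u')|\,\|Eu\|\le(K+1)\,\varsigma a(u)\,\|Eu'\|.$$

Choose $u'$ with $\ell(u')=\Pi^\top Eu$. Then $a(u')=\|Eu\|^2$. Also $u'^\flat=R^\top\Pi^\top Eu$, so $\|Eu'\|\le C\|Eu\|$. Hence $\varsigma a(u)\ge\|Eu\|^2/(C(K+1))$. Since $u=OEu$ and all constants are uniform over the parameter set, both claims follow. $\square$

**Lemma 6 (Rotation).** *For each $\delta\in(0,L)$ there is $\sigma^*$ with the following property. Suppose $\|\bar x\|+\|\bar s\|\le D$, $Pe=e$, $APA^\top\succ0$ and $\sigma(P)>\sigma^*$. Then for some $Q$ with $\|Q\|\le\delta$, the matrix $T$ has a periodic orbit $(\xi_k)$ along which the second block of $HO\xi_k$ never vanishes.*

That second block is the linearized constraint violation.

*Proof.* Take any sequence $(\bar x_j,\bar s_j,P_j)$ of such parameters with $\sigma_j=\sigma(P_j)\to\infty$. It suffices to prove the conclusion for some $j$. We pass to convergent subsequences freely, and put $Q_0=\frac\delta2(I-ee^\top)$.

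*Step 1: a path of singular problems.* Choose a unit vector $z_j\perp e$ such that $\lambda_j=(AP_jA^\top)^{-1}AP_jz_j$ has norm $\sigma_j$. Set
$$v_j=\frac{z_j-A^\top\lambda_j}{\sigma_j},\qquad u_j=\Big(v_j,\frac{\lambda_j}{\sigma_j}\Big),\qquad x_j=P_jv_j,\qquad g_j=x_j-Q_0x_j-\frac{z_j}{\sigma_j}.$$
The vectors $v_j,x_j,g_j$ are orthogonal to $e$. Also $Ax_j=0$ and $\|x_j\|^2\le\langle x_j,v_j\rangle=\langle x_j,z_j\rangle/\sigma_j$. Thus $x_j\to0$ and $g_j\to0$.

At $(Q_0,P_j)$ we have $Hu_j=(-g_j,0)$. So $u_j$ converges to a nonzero dual vector $u_\infty$ for the limit parameters $(Q_0,P_\infty)$.

Define $u_j(\tau)=u_0+\tau u_j$ and
$$Q_j(\tau,\kappa)=Q_0+\tau(g_je^\top+eg_j^\top)+(\kappa-\tau^2\langle g_j,x_j\rangle)ee^\top.$$
At $(Q_j(\tau,\kappa),P_j)$, substitution gives
$$Hu_j(\tau)=\kappa u_0.\tag{14}$$
For $\kappa=0$, the vector $u_j(\tau)$ spans $\mathcal N$. To see this, subtract a multiple of it from $u\in\mathcal N$ so that $x=P_jv\perp e$. Then $\langle x,Qx\rangle=\frac\delta2\|x\|^2$, so $u$ is dual by (7). It is zero because $AP_jA^\top\succ0$.

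*Step 2: a change of sign.* Let $m_j(\tau)=\mathfrak m(u_j(\tau),u_j(\tau))$, computed at $\kappa=0$. Lemma 5(b) gives $m_j(0)>0$. By Lemma 4,
$$m_j(\tau)\to\mathfrak m_\infty(u_0+\tau u_\infty,\,u_0+\tau u_\infty),$$
where $\mathfrak m_\infty$ is the form at the limit parameters. Applying Lemma 5(a) at $(Q_0+tee^\top,P_\infty)$ and letting $t\downarrow0$ gives $\mathfrak m_\infty(u_\infty,u_\infty)<0$. Hence there is $\bar\tau>0$ with $m_j(\bar\tau)<0$ for all large $j$.

*Step 3: an eigenvalue at a root of unity.* Fix a large $j$ and write $w_\tau=Eu_j(\tau)$. At $Q_j(\tau,\kappa)$, consider the linear system
$$(\omega I-T)W=F\,Ru_0,\qquad w_\tau^\top W=\|w_\tau\|^2\tag{15}$$
in the unknowns $(W,F)\in\mathbb C^d\times\mathbb C$.

This system is nonsingular at $(\omega,\kappa)=(1,0)$. Indeed, $\langle\ell(u_j(\tau)),Ru_0\rangle=\langle u_j(\tau)^\flat,u_0\rangle=1$. A homogeneous solution therefore has $F=0$, then $W\in\mathbb Cw_\tau$, and then $W=0$. By compactness, (15) has a unique solution for all $\tau\in[0,\bar\tau]$ and $(\omega,\kappa)$ near $(1,0)$. The solution is smooth, and holomorphic in $\omega$.

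At $\omega=1$, (8) and (14) give $(W,F)=(w_\tau,\kappa)$. Differentiating (15) in $\omega$ and pairing with $\ell(u_j(\tau))$ gives $\partial_\omega F=m_j(\tau)$ at $(\omega,\kappa)=(1,0)$. So, for $\omega=\exp(\mathrm i\theta)$ and $\kappa=\theta\kappa'$,
$$F/\theta=\kappa'+\mathrm i\,m_j(\tau)+\mathcal O(\theta)$$
uniformly on the rectangle $(\tau,\kappa')\in[0,\bar\tau]\times[-1,1]$.

For small $\theta>0$, the real part has opposite signs on the sides $\kappa'=\pm1$. The imaginary part has opposite signs on the other two sides. By the Poincaré–Miranda theorem, $F$ has a zero in the rectangle. At this zero, $TW=\omega W$ and $m_j(\tau)=\mathcal O(\theta)$.

Take $\theta=2\pi/N_j$ with a large integer $N_j$, and denote the resulting quantities by $\omega_j,\tau_j,\kappa_j,W_j$. We choose $N_j$ so that $|\kappa_j|$, $|m_j(\tau_j)|$ and $\|W_j-w_{\tau_j}\|$ are at most $1/j$. Then $Q_j(\tau_j,\kappa_j)\to Q_0$, so its norm is eventually at most $\delta$.

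*Step 4: the eigenvector violates the constraint.* By (9), the vectors
$$y_j=\frac{HOW_j}{1-\omega_j},\qquad\zeta_j=\frac{W_j-EOW_j}{1-\omega_j}$$
are bounded. By (8), $W_j=Ry_j+(I-T)\zeta_j$.

Suppose the second block of $y_j$ vanishes for infinitely many $j$. In the limit,
$$Eu^*=Ry+(I-T)\zeta,\qquad u^*=u_0+\tau^*u_\infty,\qquad\mathfrak m_\infty(u^*,u^*)=0,$$
and the second block of $y$ is zero. For every dual $u'$, pairing with $\ell(u')$ gives $\mathfrak m_\infty(u',u^*)=\langle u'^\flat,y\rangle=0$.

By (7), the limit kernel is spanned by $u^*$ and the dual vectors. Thus $Eu^*$ is orthogonal to $\ker(I-T^\top)$, and $Eu^*=\Pi Eu^*=0$. This contradicts $u^*\ne0$.

So for some large $j$ the second block of $HOW_j$ is nonzero. For all but finitely many $\phi\in[0,2\pi)$, the orbit $\xi_k=\operatorname{Re}(\exp(\mathrm i\phi)\,\omega_j^kW_j)$ has the required property. $\square$

To return to the true function $h$, we use the *tangent method* at $(\bar x,\bar s,P)$. It is obtained by replacing $\Phi_i,\Phi,\Psi$ with their derivatives at the fixed point, holding $b$ fixed. Its oracles use an objective $\psi\in\mathcal F_L$ and the convex function whose subdifferential has graph $\{(Pv,(I-P)v):v\in\mathbb R^n\}$. Denote its iteration map by $\mathcal T_\psi$. For $\psi(x)=\frac12\langle x,Qx\rangle$, this map is $T$.

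**Lemma 7 (Rescaling).** *Let $h$ satisfy Assumption 3. Let $\bar v$ be a regular point with $|\langle\bar v,e\rangle|<1$ and Jacobian $P$, and put $\bar x=\operatorname{prox}_h(\bar v)$ and $\bar s=\bar v-\bar x$. For $c=\bar x+te$ and $\tilde\psi\in\mathcal F_L$, run the method with $b=A\bar x$ on*
$$f(x)=-\langle\bar s,x\rangle+\varepsilon^2\tilde\psi((x-c)/\varepsilon).\tag{16}$$
*Let $w_c=\Lambda(c,\bar s,0)$. As $\varepsilon$, $t$ and $\sup\|\nabla\tilde\psi-\nabla\psi\|$ tend to zero,*
$$\varepsilon^{-1}\big(\mathcal T(w_c+\varepsilon\xi)-w_c\big)\to\mathcal T_\psi(\xi)$$
*uniformly for bounded $\xi$. The rescaled probe points and reports converge in the same way.*

*Proof.* The triple $(c,\bar s,0)$ is KKT for the linear objective $-\langle\bar s,\cdot\rangle$. Subtract from each input and answer its value at $w_c$ for that objective, and divide by $\varepsilon$. We argue by induction over the calls.

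The rescaled maps $\Phi_i,\Phi,\Psi$ converge to their derivatives because they are $C^1$. A rescaled gradient call evaluates $\nabla\tilde\psi$. A rescaled call (3) solves
$$y=M_ix+\alpha_i\nabla\tilde\psi(x)+\alpha_i's,$$
where $\bar s+\varepsilon s\in\partial h(c+\varepsilon x)$ if $\alpha_i'=1$.

In that case, $\langle x,s\rangle\ge0$ and $M_i\succ\alpha_iLI$ show that $x$ and $s$ are bounded when $y$ is. Near $\bar v$, the map $\operatorname{prox}_h$ commutes with small translations along $e$. Its differentiability at $\bar v$ therefore gives $x=P(x+s)+o(1)$.

For either value of $\alpha_i'$, the point $x$ is thus within $o(1)$ of the tangent oracle's answer to an input $y+o(1)$. That oracle is Lipschitz by strong convexity, which completes the induction. $\square$

### 4.3. Main Results

**Theorem 1 (Complexity and global convergence).** *Suppose Assumptions 1 and 2 hold and $J$ is locally Lipschitz on $\mathbb R^n\times B$. Let $B_0\subset B$ be compact, $b\in B_0$ and $\beta\le\bar\beta$. From every initial state, Algorithm 1 has bounded iterates, bounded multipliers and square-summable residuals. If $z_0\in\operatorname{dom}h$, it reports an $\epsilon$-KKT triple at some index*
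$$k\le\max\{50L/\beta,\ 2/\rho\}\,(V_0-F^*)/\epsilon^2.$$
*If $f$ and $h$ are semialgebraic, the whole sequence of reports converges to a KKT triple.*

*Proof.* We have $\operatorname{dist}(z_k,\operatorname{dom}h)\le(1-\beta)^k\operatorname{dist}(z_0,\operatorname{dom}h)$. So Lemma 3 applies from some index on, and from the start if $z_0\in\operatorname{dom}h$. Summing its inequality and using (4) gives square summability and the bound on $k$.

The sequence $q_k$ is bounded. For every $x\in\operatorname{dom}h$,
$$G^*(q-A^\top\mu)+\langle\mu,b\rangle\ge\langle q,x\rangle-G(x)+\langle\mu,b-Ax\rangle.$$
Choose $2m$ points for which $b-Ax$ runs through small positive and negative multiples of the coordinate vectors. This gives $V_k\ge c\|\mu_k\|-C$ with $c>0$. Hence $\mu_k$ and $\lambda_k$ are bounded.

For the last claim we use [1, Theorem 2.9]. It implies that a bounded sequence converges if, for some $C^1$ semialgebraic function, each step decreases the function by at least a fixed multiple of the squared step length, and the new gradient is at most a fixed multiple of the step length. Here $V$ is semialgebraic with Lipschitz gradient. Lemma 3, (5) and $2L\beta d_k\le\|q_{k+1}-q_k\|\le5L\beta d_k$ verify both conditions for $(q_k,\mu_k)$. The reports are continuous functions of $(q_k,\mu_k)$, and their residuals tend to zero. $\square$

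For the negative results, let $\mathcal C$ be the set of $C^\infty$ functions supported in the open unit ball with $\|\nabla^2\psi\|\le L/2$. Fix a smooth cutoff $\chi$ that is supported in this ball and equals $1$ for $\|x\|\le1/2$.

**Theorem 2 (Existence of traps).** *Suppose $A$ has full row rank and $Ae=0$. For each fixed-parameter method and each $D$ there is $\sigma^*$ with the following property. Let $h,\bar x,\bar s,P$ be as in Lemma 7, with $\|\bar x\|+\|\bar s\|\le D$ and $\sigma(P)>\sigma^*$. Then there are $\psi\in\mathcal C$ and $\varepsilon_0>0$ such that the method has a trap on $(f,h,A\bar x)$ whenever:*

*(i) $f\in\mathcal F_L$ agrees with (16), up to a constant, on the ball $\|x-c\|<\varepsilon$;*

*(ii) $\tilde\psi\in\mathcal C$, and $\varepsilon$, $|t|$ and $\sup\|\nabla\tilde\psi-\nabla\psi\|$ are at most $\varepsilon_0$.*

*Proof.* Choose $C_\chi\ge1$ so that the Hessian of $\frac12\chi(x)\langle x,Qx\rangle$ has norm at most $C_\chi\|Q\|$ for all $Q$. Apply Lemma 6 with $\delta=L/(6C_\chi)$ to obtain $Q$ and a periodic orbit $(\xi_k)$. Scale the orbit so that its finitely many distinct probe points $p_l$ have norm less than $1/4$.

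We now keep the gradients at the probe points and change the Hessians there. Put $Q'=\delta I$ and
$$\psi(x)=\tfrac12\chi(x)\langle x,Qx\rangle+\tfrac12\sum_l\chi\Big(\frac{x-p_l}{r}\Big)\langle x-p_l,(Q'-Q)(x-p_l)\rangle.$$
Here $r\in(0,1/4)$ is small enough that the terms of the sum have disjoint supports. Then $\|\nabla^2\psi\|\le3C_\chi\delta=L/2$, so $\psi\in\mathcal C$.

Near $p_l$ we have $\nabla\psi(x)=Qp_l+Q'(x-p_l)$. Since oracle answers are unique and continuous, it follows that
$$\mathcal T_\psi(\xi_k+\zeta)=\xi_{k+1}+T'\zeta$$
for small $\zeta$, where $T'$ is the matrix $T$ at $(Q',P)$.

At $(Q',P)$ we have $\mathcal N=\{0\}$, so $1$ is not an eigenvalue of $T'$ by Lemma 4. By (10), no other eigenvalue has modulus at least $1$. Thus $T'$ contracts some norm $|\cdot|$ by a factor $\gamma<1$.

Take $a>0$ small. Then $\mathcal T_\psi$ maps the ball $|\xi-\xi_k|\le a$ into the ball $|\xi-\xi_{k+1}|\le\gamma a$. On these balls the probe points have norm less than $1/2$, and the reported constraint violation is bounded away from zero.

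By Lemma 7, these properties hold for the rescaled true iteration on (16), with $(1+\gamma)/2$ in place of $\gamma$, once $\varepsilon_0$ is small. Hence
$$U=\bigcup_k\{w_c+\varepsilon\xi:\ |\xi-\xi_k|<a\}$$
is a trap for (16). All probe points from $U$ lie in the ball $\|x-c\|<\varepsilon$, and the subproblems (3) are strongly convex. So the iteration on $U$ is the same for every $f$ satisfying (i). $\square$

The next theorem places traps for all methods inside one objective. The argument is a condensation of singularities, as in the uniform boundedness principle.

**Theorem 3 (One objective defeats every method).** *Let $h\in\mathcal H$, and suppose Assumptions 2 and 3 hold. Given a degenerating sequence, there are a subsequence and a function $f\in\mathcal F_L$ such that every fixed-parameter method has a trap on $(f,h,b_j)$ for all sufficiently large $j$.*

*Proof.* Let $\bar s_j=v_j-\operatorname{prox}_h(v_j)$. By Assumption 3, we may replace the last coordinate of $v_j$ by any number in $(-1,1)$ without changing $b_j$, regularity or $\sigma(P_j)$. The last coordinate of $\bar s_j$ is then zero.

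Pass to a subsequence along which $\bar s_j\to\bar s$ as fast as required below. Set the last coordinate of $v_j$ to $2^{-j}$ for $j\ge1$, and put $\bar x_j=\operatorname{prox}_h(v_j)$ and $r_j=2^{-j-2}$. The balls of radius $r_j$ about the points $\bar x_j$ are disjoint. Define
$$f_0(x)=-\langle\bar s,x\rangle+\sum_j\chi\Big(\frac{x-\bar x_j}{r_j}\Big)\langle\bar s-\bar s_j,\,x-\bar x_j\rangle.$$
The Hessian of the $j$th term has norm at most $C\|\bar s-\bar s_j\|/r_j$. We choose the subsequence so that this is at most $L/2$. Within distance $r_j/2$ of $\bar x_j$, the function $f_0$ is affine with gradient $-\bar s_j$.

The set $\mathcal C$ is separable for the distance $\sup\|\nabla\psi-\nabla\tilde\psi\|$. Let $\psi_1,\psi_2,\dots$ list a countable dense subset, with each element repeated infinitely often. Put
$$\varepsilon_{ji}=2^{-i-3}r_j,\qquad c_{ji}=\bar x_j+4\varepsilon_{ji}e,\qquad f(x)=f_0(x)+\sum_{j,i\ge1}\varepsilon_{ji}^2\,\psi_i\Big(\frac{x-c_{ji}}{\varepsilon_{ji}}\Big).$$
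The balls of radius $\varepsilon_{ji}$ about the points $c_{ji}$ are disjoint, and each lies within distance $r_j/2$ of $\bar x_j$. In each of the two series, the partial sums have $(L/2)$-Lipschitz gradients and converge in $C^1$. Hence $f\in\mathcal F_L$.

Now take any method. The pairs $(\bar x_j,\bar s_j)$ are bounded, so Theorem 2 applies for all large $j$ and supplies $\psi$ and $\varepsilon_0$. Choose $i$ with $4\varepsilon_{ji}\le\varepsilon_0$ and $\sup\|\nabla\psi_i-\nabla\psi\|\le\varepsilon_0$. Conditions (i) and (ii) then hold on the ball about $c_{ji}$. $\square$

**Theorem 4 (Characterization).** *Let $h\in\mathcal H$, and suppose Assumptions 2 and 3 hold. The following are equivalent.*

*(a) $J$ is locally Lipschitz on $\mathbb R^n\times B$.*

*(b) For every $f\in\mathcal F_L$ and compact $B_0\subset B$, Algorithm 1 with sufficiently small $\beta$ satisfies the conclusions of Theorem 1 for all $b\in B_0$.*

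*(c) For every $f\in\mathcal F_L$ and compact $B_0\subset B$, there is a fixed-parameter method that, for each $b\in B_0$, achieves $\inf_k\|Ax_k-b\|=0$ from a dense set of initial states.*

*Proof.* Theorem 1 gives (a)$\Rightarrow$(b), and Lemma 1 gives (b)$\Rightarrow$(c). If (a) fails, Lemma 2 provides a degenerating sequence. Take $f$ from Theorem 3 and a compact $B_0\subset B$ containing all $b_j$. A dense set meets every trap, so (c) fails. $\square$

**Remark 1.** The multipliers reported inside a trap are $\mathcal O(\varepsilon)$, so bounded multipliers do not prevent the failure. Each trap is mapped into itself with a positive margin. It therefore survives sufficiently small errors in every iteration.

**Theorem 5 (Norms).** *Let $g$ be a norm on $\mathbb R^{n-1}$, and let $h(x)=g(x')+\mathcal I_{[-1,1]^n}(x)$, where $x'$ lists the first $n-1$ coordinates.*

*(a) If $g$ is polyhedral, the statements of Theorem 4 hold for all $A$ and $B$ satisfying Assumptions 2 and 3.*

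*(b) Otherwise there is a single row $A=(a^\top,0)$ for which they fail on every admissible neighborhood $B$ of $0$.*

*Proof.* (a) The map $\operatorname{prox}_h$ is piecewise affine, so it has finitely many Jacobians. There is no degenerating sequence, and Lemma 2 applies.

(b) Let $\operatorname{prox}_g$ be differentiable at $x+s$, where $s\in\partial g(x)$, with Jacobian $P$. Put $Y=\ker(I-P)$. Since $\operatorname{prox}_g(tx+s)=tx$ for all $t>0$, we have $x\in Y$.

For $t\in(0,1)$, the map $v\mapsto v-(1-t)\operatorname{prox}_g(v)$ is a bi-Lipschitz bijection, and following it by $\operatorname{prox}_g$ gives $t\operatorname{prox}_g$. Hence $\operatorname{prox}_g$ is differentiable at $tx+s$, with Jacobian
$$P_t=tP(tP+I-P)^{-1}.$$
As $t\downarrow0$, this converges to the orthogonal projector $\Pi_Y$ onto $Y$.

Suppose only finitely many subspaces $Y$ occur. The proper ones lie in finitely many hyperplanes. Let $\Omega$ be a component of the complement of these hyperplanes. Then $P=I$ almost everywhere on the open set $\operatorname{prox}_g^{-1}(\Omega)$, so $v-\operatorname{prox}_g(v)$ is locally constant there. For $x\in\Omega$, the convex set $\partial g(x)$ must then be a singleton. Thus $g$ is $C^1$ on $\Omega$ with locally constant gradient. It is therefore linear on each of finitely many components, which makes it polyhedral.

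So infinitely many subspaces occur. Choose $Y_j$ of equal dimension converging to a subspace $Y_\infty$, with $Y_j\ne Y_\infty$. Each $Y_\infty^\perp\cap Y_j^\perp$ is a proper subspace of $Y_\infty^\perp$. Hence some $a\in Y_\infty^\perp$ satisfies $\Pi_{Y_j}a\ne0$ for all $j$, and necessarily $\Pi_{Y_j}a\to0$.

For $A=(a^\top,0)$ and each $j$, the points $(tx_j+s_j,0)$ are regular for $h$ when $t$ is small. Their moduli satisfy
$$\frac{\|P_{j,t}a\|}{\langle a,P_{j,t}a\rangle}\to\frac1{\|\Pi_{Y_j}a\|}\qquad(t\downarrow0).$$
The subgradients $s_j$ are bounded. Sufficiently small values $t_j$ therefore give a degenerating sequence with $b_j\to0$, and Theorem 3 applies. $\square$

## 5. Examples

**Example 1 (One problem on which every method fails).** Let $X\subset\mathbb R^5$ be the product of two unit disks and $[-1,1]$. Take $h=\mathcal I_X$, $A=(1,0,-1,0,0)$ and $b=0$. The origin is feasible and interior to $X$, and the projection onto $X$ is explicit.

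For $\phi\in(0,\pi/2)$, let $v=2(\cos\phi,\sin\phi,\cos\phi,\sin\phi,0)$ and $y=(-\sin\phi,\cos\phi)$. Then $A\operatorname{prox}_h(v)=0$, and
$$P=\operatorname{diag}\big(\tfrac12yy^\top,\tfrac12yy^\top,1\big),\qquad\sigma(P)=\frac1{\sqrt2\sin\phi}.$$
Letting $\phi\downarrow0$ gives a degenerating sequence with $b_j=0$ for all $j$. By Theorem 3, there is one $f\in\mathcal F_L$ for which every fixed-parameter method has a trap on $(f,h,0)$. Here the method may be tuned to all of the data, including $b$.

**Example 2 (Dependence on a Hoffman-type constant is necessary).** Take the cube of Section 3.3. Normalize the constraint and rotate the first three coordinates so that $A=(1,0,0,0)$ for every $\delta$. Each rotated cube has diameter $4$ and contains the unit ball about the feasible point $0$.

The image of $(2,2,0,0)$ is a regular point with $\sigma(P)\ge1/\delta$. By Theorem 2, each method has a trap for some $\delta$ and $f$. So even for polyhedra, parameters cannot be chosen from $L$, $A$, the diameter and the Slater radius alone. A further geometric constant, as in [22], is needed.

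**Example 3 (The algorithm of [8]).** That method uses summable dual steps and lies outside Definition 4, so we treat it directly. In its notation, with $\mu_0=0$, it has $\|\mu_k\|\le\delta_0/(2(1-r))$ and $\lambda_k=\mu_k+\rho(Ax_k-b)$ for $k\ge1$.

Minimize $-Mx$ over $[-1,1]$ subject to $x=0$, where $M\ge1+\rho+\delta_0/(2(1-r))$. The assumptions of [8] hold. Yet $x_{k+1}\ge\min\{1,x_k+\eta\}$ for $k\ge1$, so the iterates stop at the infeasible point $1$. The inequality $\|z_{k+1}\|\le\alpha\|z_{k+1}-z_k\|$ used in that paper's analysis fails on this run. Example 1 shows that no repair within Definition 4 can recover the claimed guarantee.

## 6. Conclusions

Local Lipschitz continuity of the constrained proximal map decides whether problem (1) can be solved with fixed parameters. When it holds, a relaxed linearized AL method has bounded multipliers and complexity $\mathcal O(1/\epsilon^2)$. When it fails, one objective traps every method of the class. For nonpolyhedral norms and general constraints, a guarantee must therefore restrict the instances or leave this class, for example by adapting parameters during the run.

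Two questions remain open. Theorem 4 lets $b$ range over compact sets, whereas for a single $b$ we have only a sufficient condition for failure, the one used in Example 1. Also, the objective in Theorem 3 has a Lipschitz gradient but need not be twice differentiable, and we do not know whether it can be taken semialgebraic.
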